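\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\def\tr{\mathrm{tr}}
\def\OPT{\mathrm{OPT}}
\def\sA{\mathcal A}\def\sB{\mathcal B}\def\sT{\mathcal T}
\def\sV{\mathcal V}\def\sP{\mathcal P}\def\sS{\mathcal S}\def\sW{\mathcal W}

\begin{document}

\title{Multi-View Data Association with Approximation Guarantees Independent of the Universe Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-view data association groups observations into items, and no item may receive two observations from one view. With partial visibility and a prescribed number of items, the known approximation algorithms take time exponential in that number. The fast spectral methods used in robotics have no approximation guarantee. This work gives two polynomial-time algorithms that create no extra items and whose approximation factors do not depend on the number of items. The first approximates the normalized program of the CLEAR algorithm within an absolute constant. It does so for every input graph, every number of views, and every universe size at or above CLEAR's estimate. The second solves geometric map fusion, also known as chromatic $k$-means, within a factor $O(n)$ for $n$ views in any metric space. It is therefore a constant-factor algorithm for any fixed number of views, however large they are. It uses the dual of a linear relaxation to choose, region by region, one view whose observations become the map. We also show that if observations carry arbitrary individual weights, no constant factor is possible even for three views, unless $\mathrm{P}=\mathrm{NP}$.
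\end{abstract}

\section{Introduction}

Before several images or local maps can be fused, one must decide which observations show the same item. The decision must be \emph{cycle consistent}, meaning that it partitions the observations. It must also respect \emph{distinctness}, meaning that each part has at most one observation per view. The number of parts is the \emph{universe size} $m$. In feature matching and mapping, $m$ is often in the hundreds or thousands, and each view sees only some of the items.

The CLEAR algorithm of Fathian et al.~\cite{clear} poses this task as a normalized graph partitioning problem. It estimates $m$ from a Laplacian spectrum, embeds the observations using $m$ eigenvectors, and projects the embedding to a feasible association. Its authors point out that $k$-means, the usual projection in spectral clustering, violates distinctness. They use a pivot heuristic instead, which always gives a feasible answer but comes with no bound on its distance from the optimum.

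This paper asks whether distinctness can be enforced at a bounded loss, in polynomial time, with exactly $m$ items. The difficulty is that a conflict has no local remedy. A displaced observation needs a cluster that its view does not yet occupy, and such clusters differ from view to view. Creating one means giving up another elsewhere.

\subsection{Related Work}

Guarantees for permutation synchronization are mostly recovery results under a model of the noise~\cite{pachauri,chen,lishi}. Analyses of spectral clustering~\cite{psz,ms} use $k$-means and do not impose distinctness.

Clustering with distinctness was studied by Ding and Xu~\cite{dingxu} under the name \emph{chromatic clustering}. They obtain a factor $O(m^2)$ by enumerating $m^m$ tuples of centers, and a factor $1+\epsilon$ in time exponential in $m$. The constant factors for general metrics in~\cite{gjk,bfs} also need time exponential in $m$. If every view sees every item, matching all views to the best single view gives a constant factor~\cite{bcs,bohm}. Under partial visibility no such reference view exists.

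The related capacitated problem has polynomial-time algorithms that open $(1+\epsilon)m$ centers~\cite{li,cmd}. In particular, Cheng, Mo, and Ding~\cite{cmd} obtain a factor polylogarithmic in $1/\epsilon$ for uniform capacities. In map fusion such extra centers would be spurious landmarks.

Several of our tools are borrowed. The projector form of the $k$-means cost is standard~\cite{bach}. Our pruning step is reverse greedy~\cite{cky}, and its logarithmic trade-off parallels that of~\cite{cmd}. Its analysis combines the nesting of optimal assignments~\cite{kmv,kp} with Shapley's substitution property~\cite{shapley}. Rounding by a random threshold follows~\cite{kt}, and the search over prices follows~\cite{jv}.

\subsection{Our Contributions}

\begin{enumerate}
\item We give a constant-factor approximation for the program that CLEAR addresses (Theorem~\ref{thm:spectral}). No assumption is made on the noise or the cluster sizes. The new step reduces the repair of all distinctness violations to a one-dimensional dynamic program.
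\item We give an $O(n)$-approximation for chromatic $k$-means with $n$ views and exactly $m$ centers (Theorem~\ref{thm:geo}). To our knowledge, no polynomial-time constant factor has been published for partial views even when $n=3$. The new step uses dual variables to select a reference view \emph{locally}.
\item We show that the second result cannot extend to arbitrarily weighted observations (Proposition~\ref{prop:hard}).
\end{enumerate}
We do not obtain a factor independent of $n$ in general metric spaces. The results are theoretical, and the constants have not been optimized.

\subsection*{Outline}
Sections~\ref{sec:not} and~\ref{sec:prob} give the notation, the problems, and the main theorems. Section~\ref{sec:alg} describes the algorithms, and Section~\ref{sec:ex} works through an example. Section~\ref{sec:theory} justifies each step, and Section~\ref{sec:app} discusses applications. The proofs are in the Appendix.

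\section{Notation and Definitions}\label{sec:not}

The set $\sV$ of $l$ observations is the disjoint union of the views $\sV_1,\dots,\sV_n$, and $m_i=|\sV_i|$. We write $t_+=\max\{t,0\}$, and $|y|$ for the sum of the entries of a nonnegative vector $y$. Throughout, $\max_i m_i\le m\le l$.

\subsection{Associations}

Let $\mathbb A_m$ be the set of partitions of $\sV$ into exactly $m$ nonempty clusters that satisfy distinctness. The normalized association matrix of any partition $\sA$ is the orthogonal projector
\[
\Pi_\sA=\sum_{A\in\sA}\mathbf 1_A\mathbf 1_A^\top/|A| .
\]
For a matrix $X$ with one row per observation, the $k$-means cost of $\sA$ is
\[
K_X(\sA)=\|X\|_F^2-\tr(X^\top\Pi_\sA X).
\]
This is the sum of squared distances from the rows to their cluster means. It does not increase when a cluster is split. If $X$ has $m$ orthonormal columns and $\sA$ has $m$ clusters, expanding the square gives
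\begin{equation}\label{eq:proj}
K_X(\sA)=\tfrac12\|XX^\top-\Pi_\sA\|_F^2 .
\end{equation}

\subsection{Association Graphs}

The noisy pairwise matches form a graph on $\sV$ with symmetric nonnegative adjacency matrix $\tilde A$ and degree matrix $\tilde D$. Edge weights are allowed. As in~\cite{clear}, put $\tilde C=\tilde D+I$ and
\[
\tilde L=\tilde C^{-1/2}(\tilde D-\tilde A)\tilde C^{-1/2},\qquad \tilde P_{\rm nrm}=I-\tilde L .
\]
The eigenvalues of $\tilde L$ are $0\le\lambda_1\le\dots\le\lambda_l\le2$. CLEAR's estimate $\hat m$ of the universe size is the larger of $\max_i m_i$ and the number of eigenvalues below $1/2$. As is customary, we treat eigenvectors as computed exactly.

\section{Problem Formulation}\label{sec:prob}

\subsection{Spectral Formulation}

\begin{problem}\label{p:spec}
Given $\tilde L$ and $m$, minimize $J(\sA)=\tr(\Pi_\sA\tilde L)$ over $\sA\in\mathbb A_m$.
\end{problem}

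This is the trace form of the program in~\cite{clear}, since $J(\sA)=m-\langle\Pi_\sA,\tilde P_{\rm nrm}\rangle$. The case $m=l$ is trivial. Let $U\in\mathbb R^{l\times m}$ hold orthonormal eigenvectors for $\lambda_1,\dots,\lambda_m$.

We use a polynomial-time $\alpha$-approximation for ordinary Euclidean $k$-means as a subroutine. By~\cite{answ}, $\alpha=6.36$ is available in any dimension and for any number of clusters. Put
\[
\rho=(3\sqrt\alpha+2)^2,
\]
so that $\rho<92$ for this value of $\alpha$.

\begin{theorem}\label{thm:spectral}
Let $m<l$. In polynomial time, Algorithm~1 returns $\hat\sA\in\mathbb A_m$ with
\[
K_U(\hat\sA)\le\rho\min_{\sA\in\mathbb A_m}K_U(\sA).
\]
If $\lambda_{m+1}>0$, then also
\[
J(\hat\sA)\le\Big(1+\frac{2\rho}{\lambda_{m+1}}\Big)\min_{\sA\in\mathbb A_m}J(\sA).
\]
In particular, for every $m\ge\hat m$, Problem~\ref{p:spec} is approximated within the absolute constant $1+4\rho$.
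\end{theorem}

\begin{remark}\label{rem:fixed}
The universe size cannot be left free in the maximization of $\langle\Pi_\sA,\tilde P_{\rm nrm}\rangle$. For binary matches, a cluster $A$ contributes at most
\[
\frac1{|A|}\Big(\sum_{v\in A}\tilde C_{vv}^{-1/2}\Big)^2\le\sum_{v\in A}\tilde C_{vv}^{-1}.
\]
The partition into singletons would therefore always be optimal. Corollary~\ref{cor:app} gives a way to select $m$.
\end{remark}

\subsection{Geometric Formulation}

In map fusion, the observations have positions in a common frame. Let $(\sP,d)$ be a finite metric space of candidate sites that contains these positions, and put $c(a,p)=d(a,p)^2$. A \emph{map} is an integer vector $s\ge0$ that places $s_p$ centers at site $p$. For any real vector $y\ge0$, define
\begin{equation}\label{eq:f}
f(y)=\min_{x\ge0}\Big\{\sum_{a,p}c(a,p)x_{ap}\ :\ \sum_px_{ap}=1\ \ \forall a,\quad \sum_{a\in\sV_i}x_{ap}\le y_p\ \ \forall i,p\Big\}.
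\end{equation}
This value splits over the views as $f=\sum_if_i$. It is finite exactly when $|y|\ge\max_im_i$. For a map $s$, integrality of bipartite matching shows that $f_i(s)$ is the least cost of assigning $\sV_i$ to distinct centers.

\begin{problem}\label{p:geo}
Given $m$, minimize $f(s)$ over maps with $|s|=m$. Denote the minimum by $\OPT$.
\end{problem}

\begin{theorem}\label{thm:geo}
Algorithm~2 is deterministic, runs in time polynomial in the input size, and returns a map $s$ with $|s|=m$ and
\[
f(s)\le136R^2\,\OPT,\qquad R=\sqrt{5n}+3+3\ln(120n^3).
\]
The factor is $O(n)$. It does not depend on $m$, on the sizes of the views, or on the metric.
\end{theorem}

\begin{remark}
Since $\sqrt d$ is also a metric, the theorem covers sums of distances, that is, chromatic $k$-median. It also covers Euclidean $k$-means with freely placed centers, at the loss of a factor $2$. Indeed, centering a cluster at a random member instead of at its mean doubles its cost in expectation.
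\end{remark}

\section{The Algorithms}\label{sec:alg}

\subsection{Algorithm 1: Spectral Projection}

\noindent$\bullet$ \textbf{Step 1 (grouping):}
Apply the $k$-means subroutine to the rows of $U$, ignoring the views. Split groups if necessary to obtain a partition $\sB=\{B_1,\dots,B_m\}$, ordered by decreasing size. Put
\[
w_k=1/|B_k|,\qquad \nu_{ik}=|B_k\cap\sV_i|,\qquad w_0=\nu_{i0}=0 .
\]

\noindent$\bullet$ \textbf{Step 2 (allocation):}
Group $B_k$ will receive $h_k$ clusters, and $h_0$ further clusters will belong to no group. Write $H_k=\sum_{j\le k}h_j$ and $N_{ik}=\sum_{j\le k}\nu_{ij}$. Choose integers $h_0,\dots,h_m\ge0$ with $H_m=m$ that minimize
\begin{equation}\label{eq:g}
g(h)=2\sum_{i=1}^n\sum_{k=1}^m w_k(\nu_{ik}-h_k)_+
+\sum_{i=1}^n\sum_{k=0}^{m-1}(w_{k+1}-w_k)(N_{ik}-H_k)_+ .
\end{equation}
This is a dynamic program over the states $(k,H_k)$.

\noindent$\bullet$ \textbf{Step 3 (assignment):}
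For each view $i$ and each $k$, put $\min\{\nu_{ik},h_k\}$ observations of $B_k\cap\sV_i$ into different clusters of group $k$. Put the remaining observations of the view, one per cluster, into the clusters it has not yet used, in increasing order of $k$. This is possible because $m_i\le m$. Finally, discard empty clusters and split others until there are exactly $m$.

\subsection{Algorithm 2: Geometric Fusion}

Steps 1--4 build a map $s_\gamma$ for a given price $\gamma>0$ per center. Step 5 varies the price.

\noindent$\bullet$ \textbf{Step 1 (relaxation):}
Solve the linear program $\min_{y\ge0}f(y)+\gamma|y|$, obtaining $(x,y)$, and put $F=f(y)$. Also solve its dual,
\begin{equation}\label{eq:dual}
\max\sum_a\psi_a\quad\text{subject to}\quad
\psi_a\le c(a,p)+\varphi_i(p)\ \ (a\in\sV_i),\qquad
\sum_i\varphi_i(p)\le\gamma,\qquad\varphi\ge0 .
\end{equation}
If $F=0$, then $y_p$ is the largest number of observations that any one view has at $p$. In that case $y$ is a map, and we set $s_\gamma=y$ and skip Steps 2--4.

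\noindent$\bullet$ \textbf{Step 2 (local reference views):}
Given $\theta\in(0,\gamma/n)$, label each site that has $y_p>0$ by
\[
r(p)=\min\{i:\varphi_i(p)>\theta\}.
\]
For $a\in\sV_i$, let $t_a=\sum_{p:r(p)=i}x_{ap}$. Choose $\theta$ to minimize $\beta=\sum_a\min\{t_a,1-t_a\}$. Open one center at each observation in $\sS=\{a:t_a\ge1/2\}$.

\noindent$\bullet$ \textbf{Step 3 (completion):}
For each view, find a cheapest partial matching to these centers, charging $\mu=\gamma/(10n^2)$ for each unmatched observation. Then open a new center at every unmatched observation. Call the resulting map $s^0$.

\noindent$\bullet$ \textbf{Step 4 (pruning):}
Start from $s=s^0$. While $|s|>|y|+F/(2\gamma)$, delete the center whose removal increases $f$ least. The result is $s_\gamma$.

\noindent$\bullet$ \textbf{Step 5 (price search):}
If the zero-cost map described in Step 1 has at most $m$ centers, use it. Otherwise, let $c_{\min}$ and $c_{\max}$ be the smallest and largest positive squared distances. Compute $s_\gamma$ for $\gamma=2lc_{\max}$ and its successive halvings, ending with the first $\gamma\le c_{\min}/m$. Reduce each $s_\gamma$ to at most $m$ centers by cheapest deletions, and keep the best result. If it has fewer than $m$ centers, add arbitrary ones.

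\section{Numerical Example}\label{sec:ex}

\begin{example}
Let $n=m=3$, and suppose that Step 1 of Algorithm~1 returns the following groups.
\begin{itemize}
\item $B_1$ has two observations from view 1 and one each from views 2 and 3.
\item $B_2$ has one observation each from views 2 and 3.
\item $B_3$ has one observation from view 2.
\end{itemize}
Then $w=(0,\frac14,\frac12,1)$, and $h=(0,1,1,1)$ gives
\[
g(h)=2\cdot\tfrac14+(\tfrac12-\tfrac14)=\tfrac34 .
\]
Every other allocation leaves some group without a cluster and has $g\ge2$. Step 3 therefore moves the surplus observation of view 1 to $B_2$. The resulting value of $\frac12\|\Pi_\sB-\Pi_{\hat\sA}\|_F^2$ is $\frac12$. Moving it to $B_3$ would give $\frac58$.

Now add $t$ views, each with one observation in $B_1$ and one in $B_2$. The first value becomes $O(1/t)$, while the second stays above $\frac12$. If the rows of the indicator embedding of $\sB$ were scaled to unit length, the two moves would look equally good. A projection with a bounded loss must therefore take cluster sizes into account.
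\end{example}

\section{Theoretical Justifications}\label{sec:theory}

\subsection{Algorithm 1: Reduction to a Star}

Let $X\in\mathbb R^{l\times m}$ have the row $\sqrt{w_k}\,e_k$ for every observation in $B_k$, where $e_k$ is the $k$-th standard basis vector. Then $X^\top X=I$ and $XX^\top=\Pi_\sB$. Call this row \emph{point $k$}, and call the origin \emph{point $0$}. The squared distance between points $j\ne k$ is $w_j+w_k$, which is the metric of a star.

In a star, all displaced observations rank the available destinations in the same order. This is why prefix sums can describe the needs of all views at once. The next two lemmas compare $g$ with the true cost.

\begin{lemma}\label{lem:upper}
The association built from $h$ in Step 3 satisfies $K_X(\hat\sA)\le g(h)$.
\end{lemma}

\begin{lemma}\label{lem:lower}
For every $\sA\in\mathbb A_m$, some allocation $h$ satisfies $g(h)\le4K_X(\sA)$.
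\end{lemma}

Theorem~\ref{thm:spectral} follows by transferring these bounds from $X$ to $U$ through~\eqref{eq:proj}.

\subsection{Algorithm 2, Steps 1--3: Local Reference Views}

We assume $F>0$ in the lemmas of this subsection. Complementary slackness gives
\begin{align}
y_p>0&\ \Rightarrow\ \textstyle\sum_i\varphi_i(p)=\gamma,\label{eq:cs1}\\
\varphi_i(p)>0&\ \Rightarrow\ \textstyle\sum_{a\in\sV_i}x_{ap}=y_p,\label{eq:cs2}\\
x_{ap}>0,\ a\in\sV_i&\ \Rightarrow\ \psi_a=c(a,p)+\varphi_i(p).\label{eq:cs3}
\end{align}
By~\eqref{eq:cs1}, every label $r(p)$ exists. By~\eqref{eq:cs2}, view $r(p)$ uses all of the mass at $p$. So even if no view sees the whole fractional map, each part of it is fully seen by some view. The observations of that view can replace that part without changing the number of centers, except where the label changes. The next lemma shows that labels change rarely.

\begin{lemma}\label{lem:beta}
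Step 2 achieves $\beta\le10n^2F/\gamma$.
\end{lemma}

\begin{lemma}\label{lem:complete}
The map $s^0$ satisfies $f(s^0)\le5nF$ and $|s^0|\le|y|+60n^3F/\gamma$.
\end{lemma}

\subsection{Algorithm 2, Steps 4 and 5: Removing the Surplus}

The cost of a deletion is inversely proportional to the current surplus of centers.

\begin{lemma}\label{lem:delete}
Let $s$ be a map, and let $y\ge0$ be any real vector with $f(y)<\infty$ and $|y|<|s|$. Then some center can be deleted from $s$ at an increase in $f$ of at most
\[
\frac{4\sqrt{f(s)f(y)}+4f(y)}{|s|-|y|}.
\]
\end{lemma}

Repeated deletions thus produce a harmonic sum. Starting from a surplus of order $m$, this sum would grow like $\log m$. By Lemma~\ref{lem:complete}, Step 4 only has to shrink the surplus by a factor $120n^3$. This is where the dependence on the universe size disappears.

\begin{lemma}\label{lem:price}
Let $\Gamma=2R^2$. For every $\gamma>0$,
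\begin{equation}\label{eq:price}
f(s_\gamma)/\Gamma+\gamma|s_\gamma|\le\OPT+\gamma m .
\end{equation}
\end{lemma}

The number of centers has the same coefficient on both sides of~\eqref{eq:price}. This allows Step 5 to reach exactly $m$ centers at the loss of a constant factor.

\subsection{Computational Complexity}

Algorithm~1 needs one eigendecomposition and one call to the $k$-means subroutine. The dynamic program and the assignments then take $O(nm^2+m^3)$ operations, which is within the $O(l^3)$ cost of a dense eigendecomposition.

Algorithm~2 tries $O(\log(lmc_{\max}/c_{\min}))$ prices. Each requires one linear program, $O(n|\sP|)$ values of $\theta$, and polynomially many linear assignment problems. It is polynomial in $n$ as well as in $m$.

\section{Applications}\label{sec:app}

\subsection{Recovery and Unknown Universe Size}

\begin{corollary}\label{cor:app}
Let $\hat\sA_m$ be the output of Algorithm~1 at size $m$, with $\hat\sA_l$ the partition into singletons.
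\begin{enumerate}
\item If $m<l$ and $\lambda_{m+1}>0$, then every $\sT\in\mathbb A_m$ satisfies
\[
\|\Pi_{\hat\sA_m}-\Pi_\sT\|_F\le\sqrt2\,(1+\sqrt\rho)\,\|\tilde L\,\Pi_\sT\|_F/\lambda_{m+1}.
\]
\item Choose $m$ to minimize $\|\tilde P_{\rm nrm}-\Pi_{\hat\sA_m}\|_F$. The resulting distance is at most $1+2\sqrt\rho$ times the smallest distance attained by a feasible association of any universe size.
\end{enumerate}
\end{corollary}

If $\sT$ is the ground truth, its noiseless Laplacian annihilates $\Pi_\sT$. The first bound then involves only the action of the noise on the $m$ true cluster indicators.

\subsection{Map Fusion with Unequal Uncertainties}

Under independent isotropic Gaussian position errors of equal variance, the squared cost in Problem~\ref{p:geo} is the negative log-likelihood, up to scale and an additive constant. Unequal variances give each observation its own weight in~\eqref{eq:f}. If the weights differ by at most a factor $W$, ignoring them gives an $O(nW)$-approximation. Some dependence on $W$ is unavoidable.

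\begin{prop}\label{prop:hard}
With an arbitrary positive weight for each observation, Problem~\ref{p:geo} is NP-hard to approximate within any constant factor, even for $n=3$.
\end{prop}

\section{Conclusion}

Distinctness can be enforced in polynomial time, with exactly the prescribed number of items, at a loss that does not grow with that number. For CLEAR's normalized program the loss is an absolute constant. For map fusion in a general metric it is at most linear in the number of views. We have not determined whether the latter dependence is necessary, and we have not evaluated either algorithm experimentally.

\appendix

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:upper}}]
Center every cluster of group $k$ at point $k$. Using cluster means instead, and splitting clusters, can only lower the cost.

Fix a view $i$ and let $o_k=(\nu_{ik}-h_k)_+$. An observation moved from group $j$ to group $k$ costs $w_j+w_k$. The departure terms total $\sum_jw_jo_j$. Free clusters are filled in increasing order, so the number of moved observations that arrive at an index above $k$ is
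\[
\Big(\sum_jo_j-\sum_{j\le k}(h_j-\nu_{ij})_+\Big)_+
=\Big(\sum_{j>k}o_j+N_{ik}-H_k\Big)_+
\le\sum_{j>k}o_j+(N_{ik}-H_k)_+ .
\]
Multiply by $w_{k+1}-w_k\ge0$ and sum over $k$. This bounds the arrival terms by
\[
\sum_jw_jo_j+\sum_k(w_{k+1}-w_k)(N_{ik}-H_k)_+ .
\]
Adding the departure terms and summing over the views gives $g(h)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:lower}}]
Give a cluster $A\in\sA$ the index $k$ if $|A\cap B_k|>|A|/2$, and the index $0$ if there is no such $k$. Let $h_k$ count the clusters of index $k$. For an observation $v$, let $b(v)$ be the index of its group and $a(v)$ the index of its cluster. Call $v$ \emph{displaced} if $a(v)\ne b(v)$.

By distinctness, at least $(\nu_{ik}-h_k)_+$ observations in $B_k\cap\sV_i$ are displaced. Likewise, at least $(N_{ik}-H_k)_+$ observations of view $i$ have $b(v)\le k<a(v)$. Hence
\[
g(h)\le\sum_{v\text{ displaced}}\big(2w_{b(v)}+w_{a(v)}\big).
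\]

A cluster $A$ with counts $q_k=|A\cap B_k|$ contributes $\sum_kw_kq_k(1-q_k/|A|)$ to $K_X(\sA)$. Each term with $q_k\le|A|/2$ is at least $w_kq_k/2$. The majority term, if there is one, is at least $w_k(|A|-q_k)/2$. Therefore
\[
K_X(\sA)\ge\tfrac12\sum_{v\text{ displaced}}\big(w_{b(v)}+w_{a(v)}\big)\ge g(h)/4 .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:spectral}}]
Fix any $\sT\in\mathbb A_m$ and put $\Delta=\|UU^\top-\Pi_\sT\|_F$. By~\eqref{eq:proj} and the $k$-means guarantee, $\|UU^\top-\Pi_\sB\|_F\le\sqrt\alpha\,\Delta$. Lemmas~\ref{lem:upper} and~\ref{lem:lower} give $K_X(\hat\sA)\le4K_X(\sT)$, so
\[
\|\Pi_\sB-\Pi_{\hat\sA}\|_F\le2\|\Pi_\sB-\Pi_\sT\|_F\le2(\sqrt\alpha+1)\Delta .
\]
Thus $\|UU^\top-\Pi_{\hat\sA}\|_F\le(3\sqrt\alpha+2)\Delta$. By~\eqref{eq:proj}, this is the first claim.

Extend the columns of $U$ to an orthonormal eigenbasis $v_1,\dots,v_l$. For $\sA\in\mathbb A_m$, the numbers $\pi_j=v_j^\top\Pi_\sA v_j$ lie in $[0,1]$ and sum to $m$. They satisfy $J(\sA)=\sum_j\lambda_j\pi_j$ and $K_U(\sA)=\sum_{j>m}\pi_j$. With $\Lambda=\sum_{j\le m}\lambda_j$, it follows that
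\[
\max\{\Lambda,\ \lambda_{m+1}K_U(\sA)\}\le J(\sA)\le\Lambda+2K_U(\sA).
\]
Hence
\[
J(\hat\sA)\le\Lambda+2\rho K_U(\sT)\le(1+2\rho/\lambda_{m+1})J(\sT).
\]
Finally, $m\ge\hat m$ implies $\lambda_{m+1}\ge1/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:app}}]
By Theorem~\ref{thm:spectral} and~\eqref{eq:proj}, every $\sT\in\mathbb A_m$ satisfies
\[
\|UU^\top-\Pi_{\hat\sA_m}\|_F\le\sqrt\rho\,\|UU^\top-\Pi_\sT\|_F .
\]
With $\pi_j$ defined as above for $\sT$, we have
\[
\|\tilde L\Pi_\sT\|_F^2=\sum_j\lambda_j^2\pi_j\ge\lambda_{m+1}^2K_U(\sT)
=\tfrac12\lambda_{m+1}^2\|UU^\top-\Pi_\sT\|_F^2 .
\]
The first claim follows from the triangle inequality.

For the second, let $\sT$ attain the smallest distance $\eta$, and let $m$ be its size. The matrix $UU^\top$ is a nearest rank-$m$ orthogonal projector to $\tilde P_{\rm nrm}$. Hence $\|\tilde P_{\rm nrm}-UU^\top\|_F\le\eta$ and $\|UU^\top-\Pi_\sT\|_F\le2\eta$. This gives $\|\tilde P_{\rm nrm}-\Pi_{\hat\sA_m}\|_F\le\eta+2\sqrt\rho\,\eta$.
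\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:beta}}]
All sites in this proof have $y_p>0$. Define
\[
\kappa_j(p)=\frac1{y_p}\sum_{b\in\sV_j}x_{bp}\,c(b,p),\qquad\kappa(p)=\sum_j\kappa_j(p),
\]
so that $\sum_py_p\kappa(p)=F$.

Suppose that $\varphi_j(p)>\varphi_j(p')$. For every $b\in\sV_j$ with $x_{bp}>0$, equations~\eqref{eq:dual} and~\eqref{eq:cs3} give
\[
\varphi_j(p)-\varphi_j(p')\le c(b,p')-c(b,p)\le c(b,p)+2d(p,p')^2 .
\]
Since $\varphi_j(p)>0$, the weights $x_{bp}/y_p$ with $b\in\sV_j$ sum to one by~\eqref{eq:cs2}. Averaging with these weights bounds the difference by $\kappa_j(p)+2d(p,p')^2$. By symmetry in $p$ and $p'$,
\begin{equation}\label{eq:lip}
\sum_j|\varphi_j(p)-\varphi_j(p')|\le\kappa(p)+\kappa(p')+2n\,d(p,p')^2 .
\end{equation}

Draw $\theta$ uniformly from $(0,\gamma/n)$. The labels of $p$ and $p'$ can differ only if $\theta$ lies between $\varphi_j(p)$ and $\varphi_j(p')$ for some $j$. This has probability at most $n/\gamma$ times the left side of~\eqref{eq:lip}. For each observation $a$,
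\[
\min\{t_a,1-t_a\}\le2t_a(1-t_a)\le\sum_{p,p'}x_{ap}x_{ap'}\mathbf 1[r(p)\ne r(p')].
\]
Since $\sum_ax_{ap}\le ny_p$, we have $\sum_{a,p}x_{ap}\kappa(p)\le nF$. Since $d(p,p')^2\le2c(a,p)+2c(a,p')$, we also have $\sum_{a,p,p'}x_{ap}x_{ap'}d(p,p')^2\le4F$. Therefore
\[
\mathbb E\,\beta\le\frac n\gamma\,(2nF+8nF)=\frac{10n^2F}\gamma .
\]
The best $\theta$ does at least as well.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:complete}}]
By~\eqref{eq:cs2}, $\sum_at_a=|y|$. The definition of $\sS$ then gives
\[
|\sS|\le|y|+\beta,\qquad\sum_{a\notin\sS}t_a\le\beta .
\]
Fix a view $j$. For $b\in\sV_j$ and any observation $a$, say of view $i$, put
\[
\xi_{ba}=\sum_{p:\,r(p)=i}\frac{x_{bp}\,x_{ap}}{y_p}.
\]
By~\eqref{eq:cs2}, $\sum_a\xi_{ba}=1$. By the capacity constraints of view $j$, $\sum_b\xi_{ba}\le t_a\le1$. So $\xi$ is a fractional matching. Using $d(b,a)^2\le2c(b,p)+2c(a,p)$, its cost is at most $2f_j(y)+2F$.

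Restricting $\xi$ to $a\in\sS$ leaves at most $\beta$ units unmatched. By integrality of the bipartite matching polytope, the matching found for view $j$ in Step 3 has cost, including penalties, at most
\[
2f_j(y)+2F+\mu\beta\le2f_j(y)+3F,
\]
where we used Lemma~\ref{lem:beta}.

Let $u$ be the total number of unmatched observations. Each receives its own center at distance zero. Summing over the views gives
\[
f(s^0)+\mu u\le(3n+2)F\le5nF .
\]
Thus $u\le50n^3F/\gamma$, and $|s^0|=|\sS|+u\le|y|+60n^3F/\gamma$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:delete}}]
A \emph{plan from $u$ into $s$} moves all of the mass $u$ to sites, placing a load of at most $s_q$ on each site $q$. Its cost is the sum of mass times squared distance. When two plans are composed, the square root of the cost is subadditive, by the triangle and Minkowski inequalities.

Let $\tau$ be a cheapest plan from $y$ into $s$, and let $z$ be its load vector. Then $z\le s$ and $|z|=|y|$.

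\emph{(a) For every $0\le u\le y$, some cheapest plan from $u$ into $s$ has load at most $z$.}

Among the cheapest plans, take $\tau'$ with load $z'$ minimizing $\sum_q(z'_q-z_q)_+$. Suppose that $z'_{q_0}>z_{q_0}$. View $\tau'-\tau$ as a flow on the bipartite graph of sources and destinations, with negative entries directed backward. No source has positive net outflow, because $u\le y$. Flow decomposition therefore gives a directed path to $q_0$ from a destination $q_1$ with $z'_{q_1}<z_{q_1}$.

Let $\chi$ be the signed indicator of this path. For small $\epsilon>0$, the plan $\tau+\epsilon\chi$ is feasible for $y$, since $z_{q_0}<z'_{q_0}\le s_{q_0}$. Optimality of $\tau$ shows that $\chi$ has nonnegative cost. Then $\tau'-\epsilon\chi$ is feasible for $u$, costs no more than $\tau'$, and has less load in excess of $z$. This contradicts the choice of $\tau'$.

\emph{(b) We have $\sqrt{f(z)}\le\sqrt{f(s)}+2\sqrt{f(y)}$.}

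Let $u\le y$ be the load of an optimal assignment of view $i$ into $y$. Reverse this assignment, then follow an optimal assignment of the view into $s$. The result is a plan from $u$ into $s$ with root cost at most $\sqrt{f_i(y)}+\sqrt{f_i(s)}$. By (a), there is a plan from $u$ into $z$ that costs no more. Composing it with the assignment of the view to $u$ gives
\[
\sqrt{f_i(z)}\le\sqrt{f_i(s)}+2\sqrt{f_i(y)}.
\]
Minkowski's inequality over the views proves (b).

\emph{(c) We have $\sum_{q:\,s_q>0}(s_q-z_q)\big(f(s-e_q)-f(s)\big)\le f(z)-f(s)$.}

Fix a view $i$, and treat the $s_q$ centers at $q$ as separate copies. Let $M_0$ be an optimal matching of $\sV_i$ into $s$, and let $M$ be any other matching of $\sV_i$ into $s$. Their symmetric difference consists of disjoint cycles and paths. Each path joins a copy used only by $M_0$ to a copy used only by $M$. Switching $M_0$ along any one component changes its cost by a nonnegative amount, and these amounts sum to $\mathrm{cost}(M)-f_i(s)$.

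A copy that is unused by $M$ is either unused by $M_0$ or is freed by switching its own path. Hence
\[
\sum_{\text{copies }q\text{ unused by }M}\big(f_i(s-e_q)-f_i(s)\big)\le\mathrm{cost}(M)-f_i(s).
\]
Spread an optimal fractional assignment of $\sV_i$ into $z$ evenly over the copies, and write it as an average of matchings $M$. A copy at $q$ is then unused with probability at least $1-z_q/s_q$. The summands are nonnegative, so taking expectations and summing over $i$ proves (c).

The coefficients in (c) are nonnegative and sum to $|s|-|y|$. By (b), the right side is at most $4\sqrt{f(s)f(y)}+4f(y)$. The lemma follows.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:price}}]
Optimality of $y$ gives $F+\gamma|y|\le\OPT+\gamma m$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
f(s_\gamma)/\Gamma+\gamma(|s_\gamma|-|y|)\le F .
\end{equation}
This is clear if $F=0$. Otherwise put $\delta=F/(2\gamma)$, and let $\sigma=|s|-|y|$ denote the current surplus. If $f(s)\le t^2F$ with $t\ge2$, Lemma~\ref{lem:delete} shows that the cost after the next deletion is at most
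\begin{equation}\label{eq:step}
t^2F+\frac{(4t+4)F}\sigma\le t^2F+\frac{6tF}\sigma\le\Big(t+\frac3\sigma\Big)^2F .
\end{equation}

By Lemma~\ref{lem:complete}, we start with $t=\sqrt{5n}$ and $\sigma\le120n^3\delta$. Consider the deletions made when $\sigma\ge1$. Their surpluses exceed $\delta$ and are spaced one apart, so their reciprocals sum to at most $1+\ln(120n^3)$. After these deletions, $f(s)\le R^2F$. If Step 4 ends here, then $\sigma\le\delta$, and each term on the left of~\eqref{eq:goal} is at most $F/2$.

Otherwise there is exactly one more deletion, made at a surplus $\delta<\sigma<1$. By~\eqref{eq:step} with $t=R\ge6$,
\[
\frac{f(s_\gamma)}\Gamma\le\frac F2+\frac{3F}{R\sigma}\le\frac F2+\frac F{2\sigma}.
\]
Since $\gamma>F/(2\sigma)$, we also have
\[
\gamma(|s_\gamma|-|y|)=-\gamma(1-\sigma)\le\frac F2-\frac F{2\sigma}.
\]
Adding the two bounds gives~\eqref{eq:goal}.
\end{proof}

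\begin{proof}[\textbf{Proof of Theorem~\ref{thm:geo}}]
Step 5 handles $\OPT=0$ exactly, so assume $c_{\min}\le\OPT\le lc_{\max}$. Adding centers does not increase $f$, so it suffices to find a good candidate with at most $m$ centers.

At the first price,~\eqref{eq:price} gives $|s_\gamma|\le m+1/2$, and hence $|s_\gamma|\le m$. If $|s_\gamma|\le m$ also holds at the last price, then that map has $f(s_\gamma)\le\Gamma(\OPT+\gamma m)\le2\Gamma\,\OPT$.

Otherwise there are consecutive prices $2\gamma$ and $\gamma$ whose maps $s^-=s_{2\gamma}$ and $s^+=s_\gamma$ satisfy
\[
|s^-|=m-b,\qquad|s^+|=m+a,\qquad b\ge0,\quad a\ge1 .
\]
Applying~\eqref{eq:price} to $s^+$ gives $f(s^+)\le\Gamma\,\OPT$ and $\gamma a\le\OPT$. Applying it to $s^-$ gives
\[
f(s^-)\le\Gamma(\OPT+2\gamma b)\le\Gamma\,\OPT\,(1+2b/a).
\]
If $b\le a$, the candidate $s^-$ costs at most $3\Gamma\,\OPT$.

If $b>a$, then $(a/b)f(s^-)\le3\Gamma\,\OPT$. Consider the $a$ deletions that Step 5 makes from $s^+$. Apply Lemma~\ref{lem:delete} to each of them with $y=s^-$. The denominator always exceeds $b$, and $4\sqrt{f(s)f(s^-)}\le f(s)+4f(s^-)$. So each deletion takes the cost from $f(s)$ to at most
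\[
(1+1/b)f(s)+8f(s^-)/b .
\]
After $a<b$ deletions, the cost is at most
\[
\Big(1+\frac1b\Big)^a\Big(f(s^+)+\frac{8a}bf(s^-)\Big)
\le25e\,\Gamma\,\OPT\le136R^2\,\OPT .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:hard}}]
We reduce from three-dimensional matching, which is NP-complete. An instance has three classes of $k$ elements and a list of triples, each with one element per class. The question is whether $k$ disjoint triples exist.

Make a vertex for every element and every triple. Join each element to each triple that contains it by a path of $N\ge2$ edges of length $1/N$. The sites are the vertices, with the shortest-path metric truncated at $2$. For an element $v$, let $\sW_v$ consist of $v$ and the interior vertices of its paths. Let $\sW=\bigcup_v\sW_v$ and $m=|\sW|+k$.

View $i$ has one observation at every point of $\sW$. It has weight $1$ if the point lies in $\sW_v$ for some $v$ of class $i$, and weight $N^2$ otherwise. View $i$ also has a second observation of weight $1$ at each element of class $i$.

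Suppose that $k$ disjoint triples exist. Put centers on $\sW$ and on these triples. In each view, shift the weight-one observations by one edge along the path from each element to its chosen triple. The total cost is $3k/N$.

Conversely, suppose that some solution costs less than $1/4$. Then no observation of weight $N^2$ moves, so every point of $\sW$ has a center. This leaves $k$ additional centers. Every other observation moves less than $1/2$.

Take $v$ in class $i$. View $i$ has $|\sW_v|+1$ observations in $\sW_v$. Within distance less than $1/2$ of $\sW_v$, it occupies one center at each other point of $\sW$ with an observation that does not move. Hence an additional center lies at distance less than $1/2$ from $\sW_v$.

These $k$ neighborhoods are disjoint within each class. So each additional center lies in exactly one neighborhood from every class, and each neighborhood contains exactly one additional center. A site can be this close to three sets $\sW_v$ only if it is near a triple that consists of those three elements. We therefore obtain $k$ disjoint triples.

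The costs in the two cases differ by a factor of at least $N/(12k)$. Taking $N$ to be a large multiple of $k$ rules out any constant approximation factor.
\end{proof}

\end{document}
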